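# Limits of Interval Quasimetric Embeddings: Nearly Cubic Dimension or Nearly Linearly Many Components at Constant Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval Quasimetric Embeddings (IQEs) represent asymmetrical distances with $k$ components of $l$ coordinates each. Wang and Isola proved approximation guarantees for IQEs of polynomial size. We determine the worst-case exponents at sublogarithmic distortion. Among the $n$-point quasimetrics that IQE-sum can represent exactly, the latent dimension $kl$ needed to do so is $\Theta(n^3)$ in the worst case. Allowing distortion $o(\log n)$ still leaves it at $n^{3-o(1)}$. At such distortion, IQE-maxmean also needs dimension $n^{3-o(1)}$ if it has at most $n^{1-\varepsilon}$ components, for any fixed $\varepsilon>0$. In contrast, $n$ components of size one always suffice. We also construct quasimetrics on which IQE-maxmean needs $n^{1-o(1)}$ components for distortion $o(\log n)$, however large the components are.

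**Keywords:** Quasimetrics, Interval Quasimetric Embeddings, Dimension Reduction, Quasipartitions, Lower Bounds

## 1. Introduction

A table of distances between $n$ points holds $n$ numbers per point. One would hope that a geometric representation needs no more than this, particularly when some error is allowed.

Wang and Isola (2022b) introduced Interval Quasimetric Embeddings (IQEs) to represent asymmetrical distances, such as the costs of reaching goals in a decision process. An IQE splits a latent vector into $k$ components of size $l$ and combines the distances that they measure. IQE-maxmean represents every finite quasimetric. IQE-sum represents every nonnegative combination of binary-valued quasimetrics, using an encoder of polynomial size. Their experiments favor a small number of large components.

This leaves two questions. How small can the polynomial be? And can large components substitute for many components? We show that, in the worst case and at distortion $o(\log n)$, the exponent is exactly three and the substitution fails. For IQE-sum this is nearly $n$ times more coordinates *per point* than there are distances in the whole space. The best previous lower bound on $kl$ that we know of is linear.

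Section 2 gives definitions and elementary upper bounds. Section 3 describes the hard quasimetrics and states the results, and Section 4 compares them with earlier work. Full proofs are in the appendices.

## 2. Latent Quasimetrics and Their Size

**Definition 1 (Quasimetric, Mixture).** A *quasimetric* on a finite set $\mathcal X$ is a function $d:\mathcal X^2\to[0,\infty)$ with $d(x,x)=0$ and $d(x,z)\le d(x,y)+d(y,z)$. A *quasipartition* is a quasimetric with values in $\{0,1\}$. A *mixture* is a nonnegative linear combination of quasipartitions.

For latents $u,v\in\mathbb R^{k\times l}$, the IQE components are
$$d_i(u,v)=\Big|\bigcup_{j=1}^l\big[u_{ij},\max(u_{ij},v_{ij})\big]\Big|,\qquad i=1,\dots,k,$$
where $|\cdot|$ is Lebesgue measure. The two IQE heads are
$$d_{\mathsf{sum}}=\sum_i d_i,\qquad d_{\mathsf{maxmean}}=\alpha\max_i d_i+\frac{1-\alpha}{k}\sum_i d_i\quad(0\le\alpha\le1).$$
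We also consider their predecessor, the Poisson Quasimetric Embedding PQE-LH (Wang and Isola, 2022a):
$$d_{\mathsf{PQE}}(u,v)=\sum_i\alpha_i\Big(1-e^{-\sum_j(u_{ij}-v_{ij})^+}\Big),\qquad\alpha_i\ge0.$$

An *embedding* is a head together with an arbitrary encoder $f:\mathcal X\to\mathbb R^{k\times l}$. Its *latent dimension* is $kl$. The distance $\rho$ that it induces has *distortion at most $D$* if $d\le\rho\le Dd$ after rescaling. Logarithms are in base two, and $[m]=\{1,\dots,m\}$.

The following upper bounds combine the ideas of Wang and Isola (2022b) with Carathéodory's theorem.

**Proposition 2 (Upper Bounds).** Let $|\mathcal X|=n\ge2$.

1. IQE-sum represents exactly the mixtures. A mixture with $s\ge1$ terms has an exact representation with $kl=sn$. Every mixture has one with $k=1$ and $l\le n^3$, under either IQE head.
2. For $\alpha>0$, IQE-maxmean with $k=n$ and $l=1$ represents every quasimetric with distortion at most $1/\alpha$.

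| Head | Targets | Distortion | Sufficient | Necessary (this paper) |
|---|---|---|---|---|
| IQE-sum | mixtures | $1$ | $kl\le n^3$ | $kl\ge\lfloor n/8\rfloor^3$ |
| IQE-sum | mixtures | $o(\log n)$ | $kl\le n^3$ | $kl\ge n^{3-o(1)}$ |
| IQE-maxmean, $k\le n^{1-\varepsilon}$ | mixtures | $o(\log n)$ | $kl\le n^3$ | $kl\ge n^{3-o(1)}$ |
| IQE-maxmean, any $l$ | all quasimetrics | $o(\log n)$ | $k=n$, $l=1$, $\alpha=1$ | $k\ge n^{1-o(1)}$ |

*Table 1: Worst-case size on $n$ points, for fixed $\varepsilon>0$. The lower bounds hold for every $\alpha$.*

## 3. Quasimetrics with Bottlenecks

Think of the real line in an IQE component as time. A pair of points is *active* at the times covered by its intervals, and its distance is its total active time. This section outlines the construction in that language.

**Bottlenecks.** Between a source and a sink at distance $m^2$, place two sets of $m$ *leaves*, joined by $m^2$ *bridges* of length one. Consider the times at which the source reaches a left leaf, and a right leaf reaches the sink, along inactive edges. A coordinate that separates source from sink at such a time also activates one fixed bridge: the one from its lowest left leaf to its highest right leaf. So each coordinate covers little of this time, and about $m^2$ coordinates are needed. Making $m$ copies of the source and sink that cannot share coordinates raises this to $m^3$.

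**Selectors.** An approximate embedding could avoid the bottleneck by cutting the source off from all leaves. To make this costly, we build the paths to the leaves from *selectors*. A selector has colored edges and many ports, each with one input and several outputs. Deleting one of a port's colors cuts off all but one of its outputs. Cutting off all outputs requires two different colors. Ports of $q$ different scales share the same edges. A deleted color serves all scales at once, whereas pairs of colors efficiently serve only a constant number of scales.

**Combining Selectors.** We arrange selectors into trees of depth $h$, which have up to $m$ leaves and a size overhead of only $m^{O(1/h)}$. We then join independent copies of the network in parallel. This prevents a maximum over components from distributing the scales among its terms.

### 3.1. Theoretical Results on Latent Dimension

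**Theorem 3 (Latent Dimension; Exact Case).** For every $n\ge16$ there is an $n$-point mixture for which every exact IQE-sum representation has $kl\ge\lfloor n/8\rfloor^3$.

*Proof (Sketch).* The points are subsets of an $m\times m$ grid, with $d(U,V)=|U\setminus V|$. The left leaves are the rows, and the right leaves are the complements of the columns. Exactness alone prevents the leaves from being cut off, so no selectors are needed.

**Theorem 4 (Latent Dimension; Approximate Case).** There is an absolute constant $C$ with the following property. Let $n\ge2$, $D\ge1$ and
$$\delta=C\,(D/\log n)^{1/3}.$$
Then there is an $n$-point mixture $d$ such that:

1. Every IQE-sum or PQE-LH embedding of $d$ with distortion at most $D$ has $kl\ge n^{3-\delta}$.
2. Every IQE-maxmean embedding of $d$ with distortion at most $D$ has $k\ge n^{1-\delta}$ or $kl\ge n^{3-\delta}$.
3. Every mixture approximating $d$ with distortion at most $D$ has at least $n^{2-\delta}$ terms.

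Note that $\delta=o(1)$ whenever $D=o(\log n)$. If the target need not be a mixture, the second alternative in part 2 disappears.

**Theorem 5 (Number of Components).** With $n,D,\delta$ as in Theorem 4, there is an $n$-point quasimetric for which every IQE-maxmean embedding with distortion at most $D$ has $k\ge n^{1-\delta}$, for all $l$ and $\alpha$.

**Relation with the IQE Guarantees.** Theorem 1 of Wang and Isola (2022b) distinguishes the two heads by the distortion that it guarantees. Theorem 4 separates them on a space that both represent exactly: one needs $n$ coordinates and the other $n^{3-o(1)}$. Theorem 5 shows that the $n$ components in their IQE-maxmean construction are nearly all necessary.

**Zero Distances.** Like Wang and Isola (2022b), we allow distinct points at distance zero. Theorems 4 and 5 also hold with all distances between distinct points positive (Appendix B.6).

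## 4. Related Works

**Distortion of Quasimetric Embeddings.** The $O(\mathrm{tw}\cdot\log^2n)$ guarantee for IQE-sum at treewidth $\mathrm{tw}$ comes from the approximation by mixtures of Mémoli et al. (2018). An and Filtser (2026) improved the corresponding directed flow-cut gap to $O(\mathrm{tw}\cdot\log n)$. Using the construction of Chuzhoy and Khanna (2009), Mémoli et al. showed that approximation by mixtures can require distortion $\tilde\Omega(n^{1/7})$. The two IQE heads differ by a factor of at most $k$, so this gives $k=\tilde\Omega(n^{1/7}/D)$ for IQE-maxmean. Theorem 5 raises the exponent to one, for $D=o(\log n)$. Flow-cut gaps say nothing about the targets in Theorems 3 and 4, which are already mixtures.

**Dimension Reduction.** The symmetric counterparts of mixtures are $\ell_1$ metrics, which are nonnegative combinations of cuts. Their exact worst-case dimension is $\Theta(n^2)$ (Ball, 1990). At distortion $1+\varepsilon$, however, $O(n/\varepsilon^2)$ cuts and coordinates suffice (Newman and Rabinovich, 2013). Brinkman and Charikar (2005) proved the lower bound $n^{\Omega(1/D^2)}$. Theorem 4 shows that for mixtures, constant distortion saves no polynomial factor in either the number of terms or the number of coordinates. For asymmetrical relations, linear lower bounds are known for order embeddings (Dushnik and Miller, 1941) and for inner-product embeddings of reachability (Gokhale et al., 2026).

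**Borrowed Tools.** We keep coordinates from being shared with the standard example of Dushnik and Miller (1941). We exclude unwanted paths by using directions in convex position. That idea goes back to Behrend (1946), and appears in graph constructions of Hesse (2003) and Coppersmith and Elkin (2006). Chuzhoy and Khanna (2009) use vertex labels for the same purpose.

## 5. Discussion

At sublogarithmic distortion, the elementary constructions in Proposition 2 have optimal exponents. The linear dimension of IQE-maxmean depends on taking a maximum over nearly $n$ components.

These are asymptotic worst-case results, and they do not conflict with good performance of a few large components on natural data. We make no claim for bounded treewidth, and our bounds become trivial when $D$ is a large enough multiple of $\log n$. It remains open whether polylogarithmic distortion allows IQE-sum to represent every mixture in dimension $n^{3-\Omega(1)}$.

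## References

- S. An and A. Filtser. Directed low diameter decomposition for structured digraphs. arXiv:2606.31560, 2026.
- K. Ball. Isometric embedding in $\ell_p$-spaces. *European Journal of Combinatorics*, 1990.
- F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- B. Brinkman and M. Charikar. On the impossibility of dimension reduction in $\ell_1$. *Journal of the ACM*, 2005.
- J. Chuzhoy and S. Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. *Journal of the ACM*, 2009.
- D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics*, 2006.
- B. Dushnik and E. Miller. Partially ordered sets. *American Journal of Mathematics*, 1941.
- P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, and H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520, 2026.
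- W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.
- F. Mémoli, A. Sidiropoulos, and V. Sridhar. Quasimetric embeddings and their applications. *Algorithmica*, 2018.
- I. Newman and Y. Rabinovich. On multiplicative $\lambda$-approximations and some geometric applications. *SIAM Journal on Computing*, 2013.
- T. Wang and P. Isola. On the learning and learnability of quasimetrics. *ICLR*, 2022a.
- T. Wang and P. Isola. Improved representation of asymmetrical distances with interval quasimetric embeddings. arXiv:2211.15120, 2022b.

## Appendix A. IQEs and PQEs as Threshold Distances

Fix coordinates $f_1,\dots,f_N:\mathcal X\to\mathbb R$. Let $(\Theta,\mu)$ be a measure space of *times*. For each coordinate $j$ and time $\theta$, let $S_j(\theta)\subseteq\mathbb R$ be a set of thresholds. Coordinate $j$ *separates* $(x,y)$ at $\theta$ if
$$f_j(x)\le\tau<f_j(y)\quad\text{for some }\tau\in S_j(\theta).$$
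We require these events to be measurable. A pair is *active* at $\theta$ if some coordinate separates it. Let $T(x,y)$ be the set of times at which $(x,y)$ is active. We call $\rho(x,y)=\mu(T(x,y))$ a *threshold distance* on $f_1,\dots,f_N$. By definition,
$$T(x,z)\subseteq T(x,y)\cup T(y,z).\tag{1}$$

Each head can be expressed in these terms with $N=kl$.

- **IQE-sum is a threshold distance.** Take $\Theta=[k]\times\mathbb R$, with Lebesgue measure on each line. At time $(i,\tau)$, the coordinates of row $i$ have the single threshold $\tau$, and the others have none. Reweighting the lines gives any nonnegative combination of the $d_i$.
- **IQE-maxmean is a maximum of $k$ threshold distances on the same coordinates.** The $i$-th is $\alpha d_i+\frac{1-\alpha}{k}\sum_{i'}d_{i'}$.
- **PQE-LH is a threshold distance.** Negate the coordinates. Let $\Theta$ be a disjoint union of $k$ probability spaces, the $i$-th scaled by $\alpha_i$. On the $i$-th space, the threshold sets of row $i$ are independent Poisson processes of rate one, and all others are empty.

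Rescaling can be absorbed into $\mu$. We may therefore assume $d\le\rho\le Dd$ for any embedding of distortion at most $D$.

## Appendix B. Proofs

### B.1. Proof of Proposition 2

By (1), the indicator of being active at a fixed time is a quasipartition. There are finitely many quasipartitions on $\mathcal X$, so every IQE-sum distance is a mixture.

Conversely, let $d=\sum_{i=1}^sw_iQ_i$, and put $f_{iz}(x)=w_iQ_i(z,x)$ for $z\in\mathcal X$. If $Q_i(x,y)=0$, every interval in row $i$ has length zero, by the triangle inequality. If $Q_i(x,y)=1$, the interval for $z=x$ is $[0,w_i]$, and it contains the others. So component $i$ equals $w_iQ_i$. Carathéodory's theorem for cones allows $s\le n(n-1)$. Translating the rows to disjoint ranges and concatenating them gives $k=1$, where the two heads agree.

For part 2, put $f_z(x)=d(z,x)$. The largest component is $\max_z(d(z,y)-d(z,x))^+=d(x,y)$. So the output lies between $\alpha d$ and $d$. ∎

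### B.2. Bottlenecks and Proof of Theorem 3

Fix points $a_1,\dots,a_m,b_1,\dots,b_m$. Say that coordinate $j$ *belongs to $i$* if $f_j(b_i)>f_j(b_{i'})$ for all $i'\ne i$. Let $N_i$ be the number of such coordinates. These numbers depend only on the coordinates, and $\sum_iN_i\le N$.

**Lemma 6 (Bottleneck).** Let $\rho$ be a threshold distance, and fix $i$. Let $s_0,\dots,s_r$ be points, and let $Z_\nu,Z'_\nu$ be nonempty sets of points for $\nu\in[r]$. Suppose that

- $\rho(a_i,s_0)=\rho(s_r,b_i)=0$, and $\rho(a_i,b_{i'})=0$ for all $i'\ne i$;
- $\rho(z,z')\le\eta$ for all $\nu$, $z\in Z_\nu$ and $z'\in Z'_\nu$.

Call a time *open* if, for every $\nu$, there are $z\in Z_\nu$ and $z'\in Z'_\nu$ such that $(s_{\nu-1},z)$ and $(z',s_\nu)$ are inactive. Then the open times in $T(a_i,b_i)$ have measure at most $N_ir\eta$.

*Proof.* Discard the null set of times at which a pair in the first hypothesis is active. For each $j$ and $\nu$, fix a minimizer $z_{j\nu}$ of $f_j$ on $Z_\nu$ and a maximizer $z'_{j\nu}$ of $f_j$ on $Z'_\nu$.

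Suppose coordinate $j$ separates $(a_i,b_i)$ at an open time $\theta$, with threshold $\tau$. For an inactive pair $(x,y)$, the inequality $f_j(x)\le\tau$ implies $f_j(y)\le\tau$. Hence $f_j(b_{i'})\le\tau<f_j(b_i)$ for all $i'\ne i$, so $j$ belongs to $i$.

Likewise $f_j(s_0)\le\tau<f_j(s_r)$, so $f_j(s_{\nu-1})\le\tau<f_j(s_\nu)$ for some $\nu$. Openness gives $f_j(z_{j\nu})\le\tau<f_j(z'_{j\nu})$, and so $\theta\in T(z_{j\nu},z'_{j\nu})$. There are at most $N_ir$ such sets, each of measure at most $\eta$. ∎

Our mixtures all arise as follows. Given a digraph and edge sets $(F_\omega)_{\omega\in\Omega}$, put
$$d(x,y)=\#\{\omega\in\Omega:\text{ every directed path from $x$ to $y$ meets }F_\omega\}.\tag{2}$$
This is a mixture, because reachability after deleting $F_\omega$ is reflexive and transitive. Edges designated as *free* lie in no $F_\omega$. We can always increase the number of points by adding isolated vertices.

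**Proof of Theorem 3.** Let $m=\lfloor n/8\rfloor$ and $\Omega=[m]^2$, with rows $z_1,\dots,z_m$ and columns $z'_1,\dots,z'_m$. Take as vertices the rows, their complements, the sets $p_i=z_{i+1}\cup\dots\cup z_m$ for $0\le i\le m$, and the corresponding sets for columns. These are at most $6m$ sets, including $\Omega$ and $\varnothing$.

Join every two distinct sets by an edge $U\to V$, which lies in $F_\omega$ when $\omega\in U\setminus V$. Add vertices $a_i,b_i$ for $i\in[m]$, with free edges $a_i\to\Omega$, $\varnothing\to b_i$, and $a_i\to b_{i'}$ for $i'\ne i$. Then (2) gives $d(U,V)=|U\setminus V|$ and $d(a_i,b_i)=m^2$.

Suppose a threshold distance equals $d$. We work up to null sets. By (1),
$$T(U',V')\subseteq T(U,V)\quad\text{whenever }U'\subseteq U\text{ and }V\subseteq V'.$$
In particular $E_i=T(z_i,\Omega\setminus z_i)$ is contained in $T(p_{i-1},p_i)$. Both have measure $m$, so they are equal. By (1), the $E_i$ therefore cover $T(\Omega,\varnothing)$. This set has measure $m^2$, so the $E_i$ are disjoint.

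The set $T(\Omega,z_i)$ contains $E_{i'}$ for every $i'\ne i$, and has measure $m^2-m$. It is thus disjoint from $E_i$. So at almost every time in $T(\Omega,\varnothing)$, some pair $(\Omega,z_i)$ is inactive.

In the same way, the sets $E'_j=T(z'_j,\Omega\setminus z'_j)$ are disjoint and cover $T(\Omega,\varnothing)$. The set $T(\Omega\setminus z'_j,\varnothing)$ contains $E'_{j'}$ for every $j'\ne j$, and so misses $E'_j$. At almost every time in $T(\Omega,\varnothing)$, some pair $(\Omega\setminus z'_j,\varnothing)$ is therefore inactive as well.

Apply Lemma 6 with $r=1$, $s_0=\Omega$ and $s_1=\varnothing$. Let $Z_1$ be the rows and $Z'_1$ the complements of the columns, so that $\eta=1$. Almost every time in $T(a_i,b_i)\subseteq T(\Omega,\varnothing)$ is open. Hence $N_i\ge m^2$ for every $i$, and $N\ge m^3$. ∎

### B.3. Selectors

**Parameters.** Fix $D\ge1$ and an integer $h\ge1$, and let $q=\lceil48hD\rceil$. Let $\beta$ be a positive integer with
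$$6hq+2h\log\beta\le\beta.\tag{3}$$
Put $B=2^\beta$ and $m=B^h$. The elements of $\Sigma=[B]$ are *colors*. All exponents written as $O(1)$ are absolute constants.

**Partitions of the Colors.** Let $J=7\beta2^q$. There are maps $g_{j,p}:\Sigma\to\{0,\dots,2^j-1\}$, for $j\in[q]$ and $p\in[J]$, such that
$$\Pr_{p\in[J]}\big[g_{j,p}(x)=g_{j,p}(x')\big]\le2\cdot2^{-j}\quad\text{for all $j$ and all }x\ne x'.\tag{4}$$
To see this, choose all values independently and uniformly. By the Chernoff bound, each condition fails with probability at most $e^{-J2^{-j}/3}\le e^{-7\beta/3}<B^{-3}$. There are at most $qB^2\le B^3$ conditions.

Let $\mathcal P$ be the family of maps $\pi=g_{j,p}+\xi:\Sigma\to\mathbb Z_{2^q}$, indexed by $(j,p,\xi)\in[q]\times[J]\times\mathbb Z_{2^q}$. Different indices count as different members. Subtracting a constant permutes $\mathcal P$. Since $|\mathcal P|=7\beta q4^q\le\beta8^q$, condition (3) gives $|\mathcal P|^{2h}\le B$. Write $R_\pi=\pi^{-1}(0)$.

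**Directions.** For positive integers $M$ and $L$, let $\Gamma(M,L)=\mathbb Z_P^2$ with $P=LM^2+1$. Its *directions* are $v_i=(i,i^2)$ for $i\in[M]$.

**Lemma 7 (Straight Lines).** Suppose positive integers $n_e$ sum to $L$, and $\sum_en_ev_{i_e}=Lv_i$ in $\Gamma(M,L)$. Then $i_e=i$ for every $e$.

*Proof.* Computed over the integers, both sides have entries in $[0,P)$. So they are equal over the integers. Expanding the square gives $\sum_en_e(i_e-i)^2=0$. ∎

**Lemma 8 (Selector).** There are a set $Y$ and a digraph $H$, both of size $B^{O(1)}$, with the following properties. Every edge of $H$ is either free or has a color, and every color appears on the same number $E$ of edges. A *port* is a pair $(\pi,y)\in\mathcal P\times Y$ with $R_\pi\ne\varnothing$. Each port has its own input vertex, and its own output vertex for each $x\in R_\pi$. Inputs have no incoming edges, and outputs have no outgoing edges.

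1. Every path from a port's input to its output $x$ uses every color in $R_\pi\setminus\{x\}$.
2. Say that a set $A$ of colored edges *blocks* a port if, after deleting $A$, its input reaches none of its outputs. For every $A$ and uniformly random $(\pi,y)\in\mathcal P\times Y$,
$$\Pr\big[(\pi,y)\text{ is a port blocked by }A\big]\le\frac{6|A|}{q\,2^qE}.$$

*Proof.* **Construction.** Let $\Gamma_0=\Gamma(B^2,B+1)$. Give each pair $(\pi,x)$ with $x\in R_\pi$ its own direction $v(\pi,x)$.

We first build a graph $H_0$ from *sites* $(\nu,\gamma)\in\{0,\dots,B+1\}\times\Gamma_0$. A site with $\nu\in\{0,B+1\}$ is a vertex. A site with $\nu\in\Sigma$ is an edge of color $\nu$, with its own two endpoints. For $\gamma\in\Gamma_0$, the *route* $(\pi,x,\gamma)$ visits the sites
$$\big(\nu,\ \gamma+\nu\,v(\pi,x)\big),\qquad\nu\in\{0\}\cup(R_\pi\setminus\{x\})\cup\{B+1\},$$
in increasing order of $\nu$. Join the end of each of these sites to the start of the next by a free edge, tagged $(\pi,x)$.

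The graph $H$ contains two disjoint copies of $H_0$, so $E=2|\Gamma_0|$. Let $Y=\Gamma_0^2$. For a port $(\pi,(\gamma_1,\gamma_2))$, add a new input with free edges to $(0,\gamma_1)$ in the first copy and to $(0,\gamma_2)$ in the second. Its output $x$ is a new vertex. This receives free edges from the end of route $(\pi,x,\gamma_1)$ in the first copy and from the end of route $(\pi,x,\gamma_2)$ in the second.

**Part 1.** Such a path crosses one copy of $H_0$, with total displacement $(B+1)v(\pi,x)$. By Lemma 7, all its tagged edges have tag $(\pi,x)$. So it follows a route with that tag.

**Part 2.** Let $\varphi_x$ and $\varphi'_x$ be the fractions of the edges of color $x$ that lie in $A$, in the first and second copy respectively. Put $\kappa=|A|/E$. Then $\kappa=\frac12\sum_x(\varphi_x+\varphi'_x)$, so $(\sum_x\varphi_x)(\sum_x\varphi'_x)\le\kappa^2$.

Fix $\pi$ and some $x_0\in R_\pi$, and suppose that $(\pi,(\gamma_1,\gamma_2))$ is blocked. Then route $(\pi,x_0,\gamma_1)$ in the first copy contains an edge of $A$, of some color $x\in R_\pi$. Route $(\pi,x,\gamma_2)$ in the second copy also contains an edge of $A$, of some color $x'\in R_\pi\setminus\{x\}$. For fixed $x$ and $x'$, these two edges are independent, and each is uniform among the edges of its color in its copy. Thus
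$$\Pr_y[(\pi,y)\text{ is blocked}]\le\sum_{x,x'\in R_\pi,\ x\ne x'}\varphi_x\varphi'_{x'}.$$

For fixed $(j,p)$ and uniform $\xi$, each nonempty fiber of $g_{j,p}$ equals $R_\pi$ with probability $2^{-q}$. There are at most $2^j$ such fibers. Together with (4), this bounds the probability of a blocked port, conditional on $j$, by
$$2^{-q}\min\big(2^j,\ 2\kappa^2/2^j\big).$$
Split the sum of these minima over $j$ at $2^j=\sqrt2\kappa$. Each of the two geometric series is at most $2\sqrt2\kappa$, so the total is at most $6\kappa$. Averaging over $j\in[q]$ proves part 2. ∎

### B.4. Combining Selectors

Let $\Omega=\Sigma^{2h}$, so $|\Omega|=m^2$. Let $\Lambda=(\mathbb Z_{2^q})^{2h}$, so $|\Lambda|\le B$, and fix an order on $\Lambda$. Put $L=2h|\Lambda|+1$. Number the pairs $(\lambda,t)\in\Lambda\times[2h]$ lexicographically as *layers* $\nu(\lambda,t)\in[L-1]$.

**Channels.** Let $\Gamma_1=\Gamma(|\mathcal P|^{2h}|Y|,L)$. Give each pair $(\boldsymbol\pi,y)\in\mathcal P^{2h}\times Y$ its own direction. A *channel* is a triple $c=(\boldsymbol\pi,y,\gamma)$ with $\gamma\in\Gamma_1$. Write $v(c)$ for the direction of $(\boldsymbol\pi,y)$. The *position* of $c$ at $\nu\in\{0,\dots,L\}$ is $\gamma+\nu v(c)$. The set $\mathcal C$ of channels has size $B^{O(1)}$.

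**Blocks.** For a channel $c$ and $\lambda\in\Lambda$, put $R_t=\pi_t^{-1}(\lambda_t)$. As $\lambda$ varies, the boxes $R_1\times\dots\times R_{2h}$ partition $\Omega$. For each nonempty box, $c$ has a *block* with its own vertices:

- The *left nodes* are the words in $R_1\times\dots\times R_t$, for $0\le t\le h$. The empty word is the *entry*.
- The *right nodes* are the words in $R_{t+1}\times\dots\times R_{2h}$, for $h\le t\le2h$. The empty word is the *exit*.

Nodes of length $h$ are *leaves*. Add an edge, called a *bridge*, from each left leaf to each right leaf of the block. Order the blocks of $c$ by $\lambda$, and identify each exit with the next entry. Let $s_c$ be the first entry and $s'_c$ the last exit.

**Attaching Selectors.** For $t\le h$, a *parent of stage $t$* is a left node $\sigma\in R_1\times\dots\times R_{t-1}$. Its children are $\sigma x$ for $x\in R_t$. For $t>h$, it is a right node $\sigma\in R_{t+1}\times\dots\times R_{2h}$, with children $x\sigma$. In both cases, give the parent the *address*
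$$\Big(\lambda,\ t,\ (\pi_{t'})_{t'\ne t},\ \sigma,\ \gamma+\nu(\lambda,t)\,v(c)\Big).$$

Create one copy of $H$ for each address that occurs, with its edges reversed if $t>h$. The parent uses port $(\pi_t-\lambda_t,y)$ of that copy, whose outputs are indexed by $R_t$. Identify the parent with the input and its children with the outputs. The address and port together determine $c$ and the parent, so no port is used twice. In a reversed copy, a port is blocked when none of its outputs reaches its input.

Call the resulting digraph $G_0$. It has $B^{h+O(1)}$ vertices: each channel has at most $B$ blocks, each block has at most $2(h+1)B^h$ nodes, and each parent creates at most one copy of $H$.

**Edge Sets.** An address *matches* $\omega\in\Omega$ if $\sigma$ agrees with $\omega$ in the positions that it occupies, and $\pi_{t'}(\omega_{t'})=\lambda_{t'}$ for all $t'\ne t$. Let $F_\omega$ consist of:

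- for each $t$, the edges of color $\omega_t$ in all selectors of stage $t$ whose address matches $\omega$;
- all bridges whose two end words concatenate to $\omega$.

Let $w(e)=\#\{\omega:e\in F_\omega\}$. Free edges have weight $0$ and bridges have weight $1$. In each selector,
$$\sum_{e\text{ colored}}w(e)=E\cdot\#\{\omega\text{ matching its address}\}.\tag{5}$$

**Lemma 9 (Separation).** Every path from $s_c$ to $s'_c$ uses at most $B$ bridges and meets every $F_\omega$.

*Proof.* The path can change channels only while crossing a selector. After it leaves a selector at a node of some channel, it can next enter only a selector in that channel's next layer. So the selectors crossed have layers $\nu_1<\dots<\nu_r$.

Put $\nu_0=0$ and $\nu_{r+1}=L$. Let $c_e$ be the channel used between $\nu_e$ and $\nu_{e+1}$, so that $c_0=c_r=c$. Channels $c_{e-1}$ and $c_e$ have the same position at $\nu_e$, since the position is part of the address. Telescoping gives
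$$\sum_{e=0}^r(\nu_{e+1}-\nu_e)\,v(c_e)=L\,v(c).$$
By Lemma 7, all $c_e$ have the same direction. Channels with the same direction and a common position coincide, so every $c_e$ equals $c$.

A channel uses at most one port of any selector. The path therefore crosses the blocks of $c$ in order. In each block it moves from parents to children on the left, takes one bridge, and moves from children to parents on the right. In particular it uses at most $|\Lambda|\le B$ bridges.

Consider the block whose box contains $\omega$. Let $\omega'$ be the word of the bridge used there. If $\omega'=\omega$, that bridge lies in $F_\omega$. If the words differ in their first half, let $t$ be the first position where they differ. Otherwise let $t>h$ be the last such position. In both cases, the selector crossed at stage $t$ matches $\omega$. By Lemma 8(1), the path uses the color $\omega_t\in R_t\setminus\{\omega'_t\}$ in that selector. ∎

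Now let $\rho$ be a threshold distance on the vertices of $G_0$. A port is *blocked at time $\theta$* if the active colored edges of its selector block it. Let $\operatorname{loss}(c)$ be the sum, over all ports used by $c$, of the measure of the times at which the port is blocked. Call $c$ *weak* if $\operatorname{loss}(c)>m^2/2$.

**Lemma 10 (Few Weak Channels).** If $\rho(e)\le Dw(e)$ for all colored edges $e$, then at most half of the channels are weak.

*Proof.* Choose $c$ uniformly. Fix $t$, condition on $(\pi_{t'})_{t'\ne t}$, and fix $\lambda$ and $\sigma$. The pair $(\pi_t-\lambda_t,y)$ is uniform in $\mathcal P\times Y$. It is independent of the position $\gamma+\nu(\lambda,t)v(c)$, because $\gamma$ is uniform.

Condition also on this position, which fixes the address. If the address does not occur, it contributes nothing. Otherwise, integrate Lemma 8(2) over time and use (5). The expected contribution to $\operatorname{loss}(c)$ is at most
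$$\frac6{q2^qE}\sum_{e\text{ colored}}\rho(e)\ \le\ \frac{6D}{q2^q}\cdot\#\{\omega\text{ matching the address}\},$$
where the sum is over this selector. The last count does not depend on the position.

For fixed $t$ and $(\pi_{t'})_{t'\ne t}$, each $\omega$ matches exactly $2^q$ choices of $(\lambda,\sigma)$, since only $\lambda_t$ is unconstrained. So stage $t$ contributes at most $6Dm^2/q$. Summing over the $2h$ stages gives
$$\mathbb E\operatorname{loss}(c)\le12hDm^2/q\le m^2/4.$$
Markov's inequality completes the proof. ∎

### B.5. Proofs of Theorems 4 and 5

**Parallel Copies.** Let $M=|\mathcal C|$. Choose channels $c(i,u)$, for $i\in[m]$ and $u\in[2h\beta]$, with the following property:

> (∗) For all sets $W_1,\dots,W_{2h\beta}\subseteq\mathcal C$ of size at most $M/2$, fewer than $3M$ indices $i$ satisfy $c(i,u)\in W_u$ for every $u$.

Independent uniform choices work. For fixed sets, an index satisfies all the conditions with probability at most $2^{-2h\beta}=m^{-2}$. There are at most $m^{2M}$ choices of the sets and at most $m^{3M}$ choices of $3M$ indices. So (∗) fails with probability at most $m^{2M+3M-6M}<1$.

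Let $G$ consist of $2h\beta$ disjoint copies of $G_0$ and new vertices $a_i,b_i$ for $i\in[m]$. For each $i$ and $u$, add free edges $a_i\to s_{c(i,u)}$ and $s'_{c(i,u)}\to b_i$, using the vertices in copy $u$. Add free edges $a_i\to b_{i'}$ for $i'\ne i$. From now on, $F_\omega$ denotes the union of its copies. By Lemma 9, every path from $a_i$ to $b_i$ meets every $F_\omega$ and uses at most $B$ bridges.

**Lemma 11 (Components or Coordinates).** Let $\rho$ be a maximum of $K$ threshold distances on the same $N$ coordinates. Suppose that

- $\rho(e)\le Dw(e)$ for every edge of $G$ other than a bridge;
- $\rho(e)\le\eta$ for every bridge;
- $\rho(a_i,b_i)\ge3m^2/4$ for every $i$.

Then $K>m/(6M)$ or $\eta N\ge m^3/(8B)$.

*Proof.* Assume $K\le m/(6M)$. Each of the $K$ threshold distances satisfies the first two hypotheses. For each of them, Lemma 10 and (∗) show that fewer than $3M$ indices $i$ have $c(i,u)$ weak in copy $u$ for every $u$. Discard all these indices. At least $m-3MK\ge m/2$ remain.

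Fix a remaining $i$. Choose one of the threshold distances, $\rho'$, with $\rho'(a_i,b_i)\ge3m^2/4$. Choose $u$ such that $c=c(i,u)$ is not weak for $\rho'$ in copy $u$. We apply Lemma 6 to $\rho'$. The points $s_0,\dots,s_r$ are the successive block boundaries of $c$ in this copy, so $r\le B$. The sets $Z_\nu,Z'_\nu$ are the left and right leaves of its $\nu$-th block.

Free edges are inactive at almost all times. Suppose that, at such a time, no port of $c$ is blocked. In each block we can move from the entry to successive children along inactive edges, until we reach a left leaf. Working backward from the exit, we likewise find a right leaf with an inactive path to the exit. By (1), this time is open.

So the times that are not open have measure at most $\operatorname{loss}(c)\le m^2/2$. Lemma 6 gives $N_iB\eta\ge m^2/4$. The numbers $N_i$ do not depend on which $\rho'$ was chosen, so summing over the remaining indices proves the claim. ∎

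Fix an absolute integer constant $C_1\ge2$ such that $G$ has at most $B^{h+C_1}$ vertices and $6M\le B^{C_1}$. Since $8D\le q\le B$, we also have $8DB\le B^{3C_1}$.

**The Mixture for Theorem 4.** Define $d$ on $G$ by (2). Then $d(e)\le w(e)$ on every edge, and $d(a_i,b_i)=m^2$. If $d\le\rho\le Dd$, Lemma 11 applies with $\eta=D$ and gives
$$K>B^{h-C_1}\quad\text{or}\quad N\ge B^{3(h-C_1)}.\tag{6}$$
By Appendix A, we may take $K=k$ and $N=kl$ for IQE-maxmean. For IQE-sum and PQE-LH we may take $K=1$. The second inequality in (6) then always holds: for $h\ge C_1$ the first is false, and for $h<C_1$ the second is trivial.

**The Quasimetric for Theorem 5.** Give bridges length zero, and give every other edge $e$ length $w(e)$. Let $d_0$ be the shortest-path distance, truncated at $m^2$. A path from $a_i$ to $b_i$ has total $w$-weight at least $m^2$, and bridges account for at most $B$ of it. Hence $d_0(a_i,b_i)\ge m^2-B\ge3m^2/4$. If $d_0\le\rho\le Dd_0$, Lemma 11 applies with $\eta=0$ and gives
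$$K>B^{h-C_1}.\tag{7}$$

**Choice of Parameters.** Let $\zeta=(D/\log n)^{1/3}$, let $\varepsilon_0>0$ be a sufficiently small absolute constant, and put $C=3(2C_1+1)/\varepsilon_0$. If $\zeta>\varepsilon_0$, then $\delta=C\zeta>3$, and any nonzero mixture satisfies both theorems. Otherwise set
$$h=\lfloor\varepsilon_0/\zeta\rfloor\ge1,\qquad\beta=\Big\lfloor\frac{\log n}{h+C_1}\Big\rfloor.$$

Since $\log n\ge h^3D/\varepsilon_0^3$, a small enough $\varepsilon_0$ ensures $\beta\ge(1000+C_1)h^2D$. Then
$$6hq\le294h^2D\le\beta/2,\qquad2h\log\beta\le2\sqrt{\beta/1000}\,\log\beta\le\beta/2,$$
so (3) holds. The graph $G$ has at most $B^{h+C_1}\le n$ vertices, and we pad it to exactly $n$.

Since $h+C_1\le\beta$, we have $n<2^{(\beta+1)(h+C_1)}\le B^{h+C_1+1}$. Also $B\le n^{1/(h+C_1)}\le n^{\zeta/\varepsilon_0}$. Therefore
$$B^{h-C_1}\ge n/B^{2C_1+1}\ge n^{1-\delta/3}.$$
Now (6) gives parts 1 and 2 of Theorem 4, and (7) gives Theorem 5. Part 3 of Theorem 4 follows from part 1, because a mixture with $s$ terms has an exact IQE-sum representation of dimension $sn$. ∎

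### B.6. Strictly Positive Distances

Let $d$ be either of the integer-valued quasimetrics in B.5, constructed for distortion $4D$. Add $\varepsilon=1/(2Dn^2)$ to every distance between distinct points, and call the result $d'$. If $d$ is a mixture then so is $d'$, because the discrete metric is a quasipartition.

Suppose $d'\le\rho\le Dd'$, where $\rho$ is a maximum of threshold distances. From each of these, delete the times at which some pair with $d(x,y)=0$ is active. This removes measure at most $n^2D\varepsilon=1/2$ from each. The new maximum $\rho'$ has the same $K$ and $N$, and satisfies $d/2\le\rho'\le2Dd$. So (6) or (7), respectively, applies to $2\rho'$. Theorems 4 and 5 thus hold for $d'$, with $C$ replaced by $4^{1/3}C$. ∎
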